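\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[ruled]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bs}{\boldsymbol}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{standing}{Standing Assumption}

\title{\LARGE \bf On two-sided robustness certificates for all equilibria of generalized games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability $V$ that a new realization of the uncertain linear coupling constraints of a game invalidates at least one of the equilibria obtained from $K$ samples. Known certificates bound $V$ through the size of a support subsample. We use instead the number $c_K$ of samples that cut off an equilibrium of the game built on the remaining ones. We prove that, with high confidence, $|\sqrt{KV}-\sqrt{c_K}|$ is at most $\sqrt n$ times a logarithmic factor, where $n$ is the number of decision variables. The result covers the set of all generalized Nash equilibria as well as that of the variational ones. It needs no monotonicity, no nestedness of the equilibrium sets, and no assumption on the distribution. For polynomially small $V$, we show that no certificate can improve on the resulting worst-case margin by more than a constant factor. We also give an algorithm for monotone quadratic games, and examples in which the new certificate is of order $1/K$, up to logarithms, while those based on support subsamples are of order at least $1/\ln K$, or vacuous.
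\end{abstract}

\section{Introduction}
Selfish agents that draw on shared resources are commonly modelled by a generalized Nash equilibrium problem (GNEP) \cite{FK}. In applications the shared constraints are seldom known exactly, and often only past observations of them are available. Moreover, a GNEP typically has many generalized Nash equilibria (GNE), and one cannot tell in advance which of them the agents will reach. A robustness certificate should therefore cover the whole set.

The scenario approach \cite{CC,CGR} turns observations into distribution-free certificates. In games, it has been applied to a unique equilibrium \cite{PC}, to the feasible region \cite{PFM1}, and to a neighbourhood of an equilibrium \cite{PFM2}. Fabiani, Margellos and Goulart \cite[Th.~1]{FMG} certified the set of variational GNE (v-GNE) of a monotone, quadratic aggregative game, and then the solution set of a pseudomonotone variational inequality \cite{FMG2}. Their assumptions make the equilibrium sets \emph{nested}: a sample may remove equilibria, but never creates one. Their bound is one-sided and of order $s_K\ln(K/s_K)/K$, where $s_K$ is the size of a support subsample.

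For nested sets, later work has settled what can be deduced from $s_K$. The logarithm is removed in \cite{CG,GC}, the margin over $s_K/K$ is reduced in \cite{GC26}, tightness for compression schemes is shown in \cite{PT}, and Calafiore \cite[Th.~1]{Cal} gives the exact worst-case confidence. Lower bounds on the risk are also available, under non-associativity and in the absence of atoms \cite{CG}. However, these results need a preference, consistency or ordering property that the set of all GNE does not have. In addition, even for nested sets, $s_K/K$ may be far larger than the violation probability.

We therefore change the statistic, and use a leave-one-out count in the tradition of Good and Turing \cite{Good}. For nested sets it equals the number of individually indispensable samples, for which the argument of \cite{Cal} fails, as noted in \S3 therein. The error of general leave-one-out estimates is bounded through deletion-stability coefficients in \cite{CDH,Fel}. The bounds of \cite{CDH} are in mean square, and give intervals that grow as $\beta^{-1/2}$ at confidence $1-\beta$, whereas scenario certificates call for a logarithmic dependence. Our contributions are the following.
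\begin{itemize}
\item We give an a-posteriori interval for the violation probability of the set of all GNE, or of all v-GNE, of any game with convex agents' problems and uncertain linear coupling constraints. Monotonicity, quadratic costs and Assumptions~1 and~2 of \cite{FMG} are all dropped (\S III-B);
\item The interval determines the violation probability to first order, on every instance, once the latter is large compared with a threshold of order $n/K$, up to logarithms. For constraints on an aggregate, we give conditions under which the number of agents plays no role (\S II-C, \S III-B);
\item We prove a lower bound for arbitrary certificates that matches our margin jointly in the dimension, the sample size, the confidence and the violation level, when this level is polynomially small (\S III-C);
\item For monotone quadratic games, we compute the certificate for the v-GNE by convex programming (\S IV).
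\end{itemize}
The examples of \S V separate the new certificate from those based on $s_K$, also within the class of games of \cite{FMG}.

\smallskip
\subsubsection*{Notation}
We write $[k]\coloneqq\{1,\dots,k\}$ and $(y)_t\coloneqq y(y-1)\cdots(y-t+1)$. The restriction of a vector $\sigma$ to an index set $T$ is $\sigma_T$. A collective strategy is written $\bs x=(x_i,\bs x_{-i})$, where $\bs x_{-i}$ gathers the strategies of the agents other than $i$. The symbols $\Pr$ and $\E$ include any auxiliary randomization. As is customary in scenario theory, all events are assumed measurable.

\section{Mathematical setup and problem statement}
This section introduces the game and the quantity to be certified, and then isolates the structural facts used later.

\subsection{Game formulation}
Each agent $i\in\mc I\coloneqq[N]$ chooses $x_i\in\mc X_i\subseteq\R^{n_i}$ to minimize a cost $J_i(x_i,\bs x_{-i})$. Let $n\coloneqq\sum_i n_i$ and $\mc X\coloneqq\prod_i\mc X_i$. An uncertain parameter $\delta\in\Delta$, with unknown distribution $\prob$, determines $m\geq1$ coupling constraints,
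$$
\mc X_\delta\coloneqq\{\bs x\in\R^n\mid A(\delta)\bs x\leq b(\delta)\},\quad A(\delta)\in\R^{m\times n}.
$$

\begin{standing}\label{sa}
For all $i\in\mc I$ and $\bs x\in\mc X$, the set $\mc X_i$ and the function $J_i(\cdot,\bs x_{-i})$ are convex.\hfill$\square$
\end{standing}
\smallskip

Whenever v-GNE are considered, we also assume that the game mapping $F(\bs x)\coloneqq(\nabla_{x_i}J_i(\bs x))_{i\in\mc I}$ exists.

\subsection{Scenario-based GNEP}
Let $\delta_K=(\delta^{(1)},\dots,\delta^{(K)})$, $K\geq1$, be a multisample of independent draws from $\prob$. For $S\subseteq[K]$, let $\mc X(S)\coloneqq\mc X\cap\bigcap_{k\in S}\mc X_{\delta^{(k)}}$.

\smallskip
\begin{definition}
A point $\bs x\in\mc X(S)$ is a GNE for $S$ if $J_i(\bs x)\leq J_i(y_i,\bs x_{-i})$ whenever $i\in\mc I$ and $(y_i,\bs x_{-i})\in\mc X(S)$. It is a v-GNE for $S$ if $(\bs y-\bs x)^\top F(\bs x)\geq0$ for all $\bs y\in\mc X(S)$.\hfill$\square$
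\end{definition}
\smallskip

Fix either notion, and let $\Theta(S)$ be the set of all such equilibria. This set may be empty, and need not be convex or connected. Put $\Omega_K\coloneqq\Theta([K])$ and $\Omega_0\coloneqq\Theta(\emptyset)$. Since further constraints only remove possible deviations,
\begin{equation}\label{eq:her}
\Theta(I)\cap\mc X(S)\subseteq\Theta(S)\quad\text{for all } I\subseteq S.
\end{equation}
Thus an equilibrium survives a new constraint if and only if it satisfies it.

\smallskip
\begin{definition}\label{def:V}
The violation probability of $\Omega_K$ is
$$V(\Omega_K)\coloneqq\prob\{\delta\in\Delta\mid\Omega_K\not\subseteq\mc X_\delta\}.$$
\hfill$\square$
\end{definition}
\smallskip

We call the game \emph{nested} if, for every $K$, almost surely (a.s.) $\Theta(S)=\Omega_0\cap\mc X(S)$ for all $S\subseteq[K]$. This is the situation of \cite[Lemma~2]{FMG}, and in it Definition~\ref{def:V} agrees with \cite[Def.~2]{FMG}. Let $s_K$ be the least cardinality of a support subsample, i.e., of a set $S$ with $\Theta(S)=\Omega_K$. The certificate of \cite[Th.~1]{FMG} reads
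\begin{equation}\label{eq:old}
\prob^K\{V(\Omega_K)>\varepsilon(s_K)\}\leq\beta,
\end{equation}
where $\varepsilon(K)=1$ and $\sum_{s<K}\binom Ks(1-\varepsilon(s))^{K-s}=\beta$. Our goal is to bound $V(\Omega_K)$ from both sides by means of the following statistic.

\smallskip
\begin{definition}
A sample $k\in[K]$ is \emph{critical} if
$$\Theta([K]\setminus\{k\})\not\subseteq\mc X_{\delta^{(k)}}.$$
The number of critical samples is denoted by $c_K$.\hfill$\square$
\end{definition}

\subsection{Two dimensions of a game}
The set $\Omega_K$ may depend on all the samples, but each single equilibrium is sustained by a few of them.

\smallskip
\begin{definition}\label{def:adm}
A pair $(h,d)$ of nonnegative integers is \emph{admissible} if, for every $K$, the following hold a.s.:
\begin{enumerate}
\item[(a)] for all $S\subseteq[K]$ and $\bs x\in\Theta(S)$, there is $I\subseteq S$ with $|I|\leq h$ and $\bs x\in\Theta(I)$;
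\item[(b)] the vectors $(A(\delta^{(k)})\bs x-b(\delta^{(k)}))_{k\in[K]}\in\R^{Km}$, for $\bs x\in\bigcup_S\Theta(S)$, lie in an affine subspace of dimension at most $d$.\hfill$\square$
\end{enumerate}
\end{definition}

\smallskip
\begin{lemma}\label{lem:adm}
The following statements hold.
\begin{enumerate}
\item[(i)] The pair $(n,n)$ is always admissible.
\item[(ii)] Let $A(\delta)=\tilde A(\delta)C$ for a fixed $C\in\R^{r\times n}$, so that the constraints act on the aggregate $C\bs x$. Then $(r,r)$ is admissible for v-GNE. It is also admissible for GNE if each entry of $b(\delta)$ has a density conditionally on $A(\delta)$.
\item[(iii)] In a nested game with $\Omega_0\neq\emptyset$, the pair $(0,d_0)$ is admissible, where $d_0$ is the dimension of the affine hull of $\Omega_0$.\hfill$\square$
\end{enumerate}
\end{lemma}
\begin{proof}
Condition (b) is immediate in all cases, and $I=\emptyset$ proves (iii). For the rest we use Helly's theorem, as in \cite{CC}: a finite family of convex subsets of $\R^r$ with empty intersection contains at most $r+1$ members with empty intersection.

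Let $\bs x$ be a v-GNE for $S$. The convex set $\mc B\coloneqq\{C\bs y\mid\bs y\in\mc X,\ (\bs y-\bs x)^\top F(\bs x)<0\}$ and the sets $\{z\mid\tilde A(\delta^{(k)})z\leq b(\delta^{(k)})\}$, $k\in S$, have no common point. The latter sets all contain $C\bs x$, so the subfamily given by Helly's theorem consists of $\mc B$ and at most $r$ others. Their indices form the required $I$. This proves (ii) for v-GNE, and (i) follows by taking $C$ to be the identity.

Let $\bs x$ be a GNE for $S$. Apply the same argument in $\R^{n_i}$ to $\{y_i\in\mc X_i\mid J_i(y_i,\bs x_{-i})<J_i(\bs x)\}$ and the sets $\{y_i\mid(y_i,\bs x_{-i})\in\mc X_{\delta^{(k)}}\}$, $k\in S$. It gives at most $n_i$ samples that exclude every profitable deviation of agent $i$. Their union over $i$ proves (i).

Finally, assume the density condition. Take $r+1$ constraint rows from distinct samples. Given the matrices, their right-hand sides have a joint density, while their left-hand sides range over a subspace of dimension at most $r$. Hence, a.s., no point has an active row in more than $r$ samples. Let $I$ collect the samples of $S$ with a row active at $\bs x$. By convexity, a profitable deviation that is feasible for $I$ can be shortened to a profitable one that is feasible for $S$. Thus $\bs x\in\Theta(I)$.
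\end{proof}
\smallskip

Let $E(\bs x)\coloneqq\{k\mid\bs x\notin\mc X_{\delta^{(k)}}\}$ be the set of samples that cut off $\bs x$, and let $\mc E\coloneqq\{E(\bs x)\mid\bs x\in\bigcup_S\Theta(S)\}$. The next count is standard.

\smallskip
\begin{lemma}\label{lem:count}
Under condition (b), $|\mc E|\leq(Km+1)^d$.\hfill$\square$
\end{lemma}
\begin{proof}
The set $E(\bs x)$ is determined by the set of positive coordinates of the vector in (b). On the affine subspace, any $d+1$ coordinates obey a nontrivial relation $\sum_l a_ly_l=a_0$. After a change of sign, either $a_0<0$, or $a_0=0$ and some coefficient $a_l$ is positive. In both cases, no $y$ in the subspace is positive on exactly those of the $d+1$ coordinates that have $a_l>0$. So no $d+1$ coordinates are shattered, and Sauer's lemma \cite{Sauer} gives $|\mc E|\leq\sum_{l\leq d}\binom{Km}{l}\leq(Km+1)^d$.
\end{proof}

\section{Probabilistic feasibility for the set of all equilibria}
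We first prove an inequality for random splits, then derive the certificate from it, and finally show that its margin cannot be reduced.

\subsection{An inequality for random splits}
As in \cite{VC}, we will split $2K$ samples at random into an observed and an unobserved half. Whether a sample cuts off an equilibrium then depends on how the other samples are split, and these dependencies are circular. To break them, we hide a small random part of the split and extrapolate from the visible part. The next lemma does so without bias and with bounded weights.

For a finite family $\mc A$ of finite sets, define the polynomial
$$
\psi_t(\mc A)\coloneqq\sum_{\mc B\subseteq\mc A}(-1)^{|\mc B|}\,t^{|\bigcup\mc B|},
$$
and let $\mc A[R]\coloneqq\{T\in\mc A\mid T\subseteq R\}$. For a family of singletons, $1-\psi_t(\mc A)=1-(1-t)^{|\mc A|}$ is the weight in the estimator of Good and Toulmin \cite{GT}.

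\smallskip
\begin{lemma}\label{lem:extra}
Let all members of $\mc A$ have at most $w$ elements, and let $t\geq1$ satisfy $t^w\leq2$. Then:
\begin{enumerate}
\item[(i)] $|\psi_t(\mc A)|\leq1$;
\item[(ii)] if $R$ contains each element independently with probability $1/t$, then $\E\,\psi_t(\mc A[R])$ equals $1$ if $\mc A=\emptyset$, and $0$ otherwise.\hfill$\square$
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We use induction on $|\mc A|$, starting from $\psi_t(\emptyset)=1$. For $\theta\in[0,1]$, inclusion--exclusion shows that $\psi_\theta(\mc A)$ is the probability that a random set, containing each element independently with probability $\theta$, includes no member of $\mc A$. Fix $\{e_1,\dots,e_r\}\in\mc A$ and condition on the first $e_l$ missing from the random set. This gives
\begin{equation}\label{eq:rec}
\psi_\theta(\mc A)=\sum_{l=1}^r(1-\theta)\theta^{l-1}\psi_\theta(\mc A_l),
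\end{equation}
where $\mc A_l\coloneqq\{T\setminus\{e_1,\dots,e_{l-1}\}\mid T\in\mc A,\ e_l\notin T\}$. Both sides are polynomials in $\theta$, so \eqref{eq:rec} holds at $\theta=t$ too. Since $|\mc A_l|<|\mc A|$,
$$|\psi_t(\mc A)|\leq\sum_{l=1}^r(t-1)t^{l-1}=t^r-1\leq1.$$

(ii) A subfamily $\mc B$ is contained in $\mc A[R]$ with probability $t^{-|\bigcup\mc B|}$. The expectation is thus $\sum_{\mc B\subseteq\mc A}(-1)^{|\mc B|}$.
\end{proof}
\smallskip

Let $\sigma$ be uniform among the vectors of $\{-1,1\}^{2K}$ with zero sum. A \emph{pattern} is a pair $(T,\xi)$ with $T\subseteq[2K]$ and $\xi\in\{-1,1\}^T$, and $\sigma$ \emph{matches} it if $\sigma_T=\xi$. We show that short patterns in the other signs cannot predict many of the $\sigma_j$. Results of this kind, stated in terms of entropy, appear in circuit complexity \cite{MW,ST}, and the device of revealing the coordinates at random comes from \cite{PPZ,ST}. Lemma~\ref{lem:extra} allows us to obtain a self-normalized Gaussian tail.

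\smallskip
\begin{lemma}\label{lem:split}
Let $w\geq2$ be an integer and $\ell\geq1$. For each $j\in[2K]$, fix a family $\mc T_j$ of patterns with $j\notin T$ and $|T|\leq w$. Let $f_j=1$ if $\sigma$ matches a member of $\mc T_j$, and $f_j=0$ otherwise. Then $Z_\pm\coloneqq\sum_{j:\sigma_j=\pm1}f_j$ satisfy
$$
\Pr\big\{|\sqrt{Z_+}-\sqrt{Z_-}|>\sqrt{18w\ell}\big\}\leq e^{1/2-\ell}\log_2K.
$$
\hfill$\square$
\end{lemma}
\begin{proof}
Put $W\coloneqq Z_+-Z_-$, $Z\coloneqq Z_++Z_-$, $p\coloneqq1/(2w)$ and $t\coloneqq1/(1-p)$. Bernoulli's inequality gives $t^w\leq2$. We first show that, for every $\lambda\in\R$,
\begin{equation}\label{eq:mgf}
\E\exp\big(p\lambda W-2p\lambda^2Z\big)\leq e^{1/2}.
\end{equation}

Independently of $\sigma$, let $H$ contain each index of $[2K]$ independently with probability $p$, and let $R$ be its complement. Define
$$
\mc A_j\coloneqq\{T\mid(T,\sigma_T)\in\mc T_j\},\qquad\hat f_j\coloneqq1-\psi_t(\mc A_j[R]).
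$$
Then $\hat f_j$ is a function of $(H,\sigma_R)$, and for fixed $\sigma$ it does not depend on whether $j\in H$. By Lemma~\ref{lem:extra}, $0\leq\hat f_j\leq2$ and $\E[\hat f_j\mid\sigma]=f_j$. Therefore
\begin{equation}\label{eq:means}
\E\Big[\sum_{j\in H}\sigma_j\hat f_j\,\Big|\,\sigma\Big]=pW,\quad
\E\Big[\sum_{j\in H}\hat f_j^2\,\Big|\,\sigma\Big]\leq2pZ.
\end{equation}
Let $\bar\sigma$ be the average of $\sigma_H$, with $\bar\sigma=0$ if $H=\emptyset$. Given $\sigma$ and $|H|=r\geq1$, the sum $\sum_{j\in H}\sigma_j$ has second moment $r-r(r-1)/(2K-1)\leq r$. Hence
\begin{equation}\label{eq:bar}
\E\big[|H|\bar\sigma^2\mid\sigma\big]\leq1.
\end{equation}

Now condition on $(H,\sigma_R)$ instead. This fixes $\bar\sigma$ and all $\hat f_j$, while $\sigma_H$ is a uniformly random permutation of a fixed vector. For such a permutation, the expectation of a product of positive nondecreasing functions of distinct coordinates is at most the product of the expectations \cite[Th.~2.11 and Property~P$_2$]{JP}. As $\hat f_j\geq0$, we may apply this to $\sigma_H$ if $\lambda\geq0$, and to $-\sigma_H$ otherwise. Together with Hoeffding's lemma, it yields
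\begin{align*}
\ln\E\big[e^{\lambda\sum_{H}\sigma_j\hat f_j}\mid H,\sigma_R\big]
&\leq\sum_{j\in H}\big(\lambda\bar\sigma\hat f_j+\tfrac12\lambda^2\hat f_j^2\big)\\
&\leq\tfrac12|H|\bar\sigma^2+\lambda^2\sum_{j\in H}\hat f_j^2.
\end{align*}
Consequently,
$$
\E\exp\Big(\lambda\sum_{j\in H}\sigma_j\hat f_j-\lambda^2\sum_{j\in H}\hat f_j^2-\tfrac12|H|\bar\sigma^2\Big)\leq1.
$$
Jensen's inequality conditionally on $\sigma$, with \eqref{eq:means} and \eqref{eq:bar}, proves \eqref{eq:mgf}.

On the event in the statement, $|W|>\sqrt{18w\ell Z}$, and so $18w\ell<Z\leq2K$. Thus $\lambda^\ast\coloneqq\sqrt{w\ell/Z}\in[K^{-1/2},1/4)$. There is an integer $l\in[2,(1+\log_2K)/2]$ such that $\lambda=2^{-l}$ is within a factor $\sqrt2$ of $\lambda^\ast$. For this value,
$$2\lambda Z+2w\ell/\lambda\leq\sqrt{18w\ell Z}<|W|,$$
that is, $p\lambda|W|-2p\lambda^2Z>\ell$. There are at most $\log_2K$ values $\pm2^{-l}$. Markov's inequality applied to \eqref{eq:mgf} for each of them completes the proof.
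\end{proof}

\subsection{Two-sided a-posteriori guarantees for $\Omega_K$}
We can now state the main result. By Lemma~\ref{lem:adm}, it always applies with $h=d=n$.

\smallskip
\begin{theorem}\label{th:main}
Let $\Omega_K$ be the set of all GNE, or of all v-GNE, and let $(h,d)$ be admissible. Fix $\beta\in(0,1)$ and define
\begin{align*}
w&\coloneqq h+\big\lceil(d+1)\log_2(2Km+1)+\log_2(1/\beta)\big\rceil,\\
\ell&\coloneqq\ln\big(4\log_2(2K)/\beta\big),\qquad\rho\coloneqq5\sqrt{w\ell},\\
\underline\varepsilon(c)&\coloneqq\frac{(\max\{\sqrt c-\rho,0\})^2}{K},\qquad
\overline\varepsilon(c)\coloneqq\frac{(\sqrt c+\rho)^2}{K}.
\end{align*}
Then
\begin{equation}\label{eq:main}
\prob^K\big\{\underline\varepsilon(c_K)\leq V(\Omega_K)\leq\overline\varepsilon(c_K)\big\}\geq1-\beta.
\end{equation}
\hfill$\square$
\end{theorem}
\begin{proof}
Draw $2K$ independent samples and, independently, $\sigma$ as in Lemma~\ref{lem:split}. Let $S\coloneqq\{j\mid\sigma_j=1\}$. The samples inside and outside $S$ form two independent $K$-multisamples, and we identify the first with $\delta_K$. For $j\in[2K]$, let $g_j$ be the indicator of $\Theta(S\setminus\{j\})\not\subseteq\mc X_{\delta^{(j)}}$. Then $\sum_{j\in S}g_j=c_K$. Given $\delta_K$, the count $c'\coloneqq\sum_{j\notin S}g_j$ is binomial with $K$ trials and success probability $V(\Omega_K)$.

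In the first two steps we fix $2K$ samples that satisfy Definition~\ref{def:adm}, so that only $\sigma$ is random. The sets $E(\bs x)$ and $\mc E$ refer to all $2K$ samples.

\emph{Step 1: only small sets $E(\bs x)$ matter.} Let $\kappa\coloneqq w-h+2$, and let $\mc G$ be the event that every $E\in\mc E$ with $|E\cap S|\leq1$ has $|E|<\kappa$. Consider $E\in\mc E$ with $|E|\geq\kappa$, which forces $\kappa\leq2K$, and fix $\kappa$ of its elements. If $|E\cap S|\leq1$, then some $\kappa-1$ of them lie outside $S$. This has probability at most $\kappa2^{1-\kappa}\leq K2^{h-w}$. By Lemma~\ref{lem:count}, $\mc G$ fails with probability at most
$$K(2Km+1)^d\,2^{h-w}\leq\beta/2.$$

\emph{Step 2: reduction to short patterns.} In the manner of \cite{CS}, we describe an equilibrium by the samples that sustain it and those that cut it off. For $j\in[2K]$, consider all pairs $(I,\bs x)$ with $I\subseteq[2K]$ and
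$$|I|\leq h,\quad\bs x\in\Theta(I),\quad j\in E(\bs x),\quad|E(\bs x)|<\kappa.$$
Note that $I\cap E(\bs x)=\emptyset$. For each pair, put in $\mc T_j$ the pattern equal to $1$ on $I$ and to $-1$ on $E(\bs x)\setminus\{j\}$. It does not involve $j$, and its size is at most $h+\kappa-2=w$. Let $f_j$ be as in Lemma~\ref{lem:split}.

If $\sigma$ matches this pattern, then $I\subseteq S\setminus\{j\}$ and $\bs x\in\mc X(S\setminus\{j\})$. By \eqref{eq:her}, $\bs x\in\Theta(S\setminus\{j\})$, so $g_j=1$. Conversely, suppose that $\mc G$ holds and $g_j=1$, and take $\bs x\in\Theta(S\setminus\{j\})$ with $j\in E(\bs x)$. Then $E(\bs x)\cap S\subseteq\{j\}$, whence $|E(\bs x)|<\kappa$. Condition (a) provides $I\subseteq S\setminus\{j\}$ with $|I|\leq h$ and $\bs x\in\Theta(I)$, and $\sigma$ matches the pattern of $(I,\bs x)$.

On $\mc G$ we thus have $f_j=g_j$ for all $j$, so that $Z_+=c_K$ and $Z_-=c'$. Applying Lemma~\ref{lem:split} and integrating over the samples,
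$$
\Pr\big\{|\sqrt{c_K}-\sqrt{c'}|>\sqrt{18w\ell}\big\}\leq\tfrac\beta2+e^{1/2-\ell}\log_2K.
$$

\emph{Step 3: removal of the second multisample.} Condition on $\delta_K$ and let $v\coloneqq KV(\Omega_K)$. If $v=0$, then $c'=0$ a.s. Otherwise, Chernoff's bound shows that the events $\{c'\geq a\}$, for $a\geq v$, and $\{c'\leq a\}$, for $0\leq a\leq v$, have probability at most $\exp(-a\ln(a/v)+a-v)$. This is at most $\exp(-(\sqrt a-\sqrt v)^2)$, because $a\ln(a/v)\geq2a-2\sqrt{av}$. Hence $|\sqrt{c'}-\sqrt v|>\sqrt\ell$ has probability at most $2e^{-\ell}$.

Since $w\geq2$, we have $\sqrt{18w\ell}+\sqrt\ell\leq\rho$. Therefore $|\sqrt{c_K}-\sqrt v|\leq\rho$, except with probability at most $\beta/2+2e^{-\ell}\log_2(2K)=\beta$. This is \eqref{eq:main}.
\end{proof}
\smallskip

Because \eqref{eq:main} is two-sided, it can be compared with every other certificate at once.

\smallskip
\begin{proposition}\label{prop:compare}
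The following statements hold.
\begin{enumerate}
\item[(i)] With probability at least $1-\beta$,
\begin{equation}\label{eq:margin}
0\leq\overline\varepsilon(c_K)-V(\Omega_K)\leq4\rho\sqrt{\frac{V(\Omega_K)}K}+\frac{4\rho^2}K.
\end{equation}
\item[(ii)] Let $\varepsilon^\circ$ be any statistic with $\prob^K\{V(\Omega_K)>\varepsilon^\circ\}\leq\beta$. With probability at least $1-2\beta$,
$$\sqrt{\overline\varepsilon(c_K)}\leq\sqrt{\varepsilon^\circ}+2\rho/\sqrt K.$$
\item[(iii)] In a nested game, $c_K\leq s_K$ a.s.\hfill$\square$
\end{enumerate}
\end{proposition}
\begin{proof}
On the event in \eqref{eq:main}, $\sqrt{c_K}+\rho\leq\sqrt{KV(\Omega_K)}+2\rho$, which gives (i) and (ii). For (iii), let $\Theta(S)=\Omega_K$ and $k\notin S$. Nestedness gives $\Theta([K]\setminus\{k\})\subseteq\Theta(S)\subseteq\mc X_{\delta^{(k)}}$, so $k$ is not critical.
\end{proof}

\smallskip
\begin{remark}\label{rem:compare}
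By \eqref{eq:margin}, the ratio $\overline\varepsilon(c_K)/V(\Omega_K)$ is close to one as soon as $KV(\Omega_K)\gg\rho^2$. For $\beta<1/2$, the certificates of \cite{FMG,CG,GC,GC26,Cal} are never below $s_K/K$, which can be much larger (\S V). On the other hand, the constant in $\rho$ is not optimized, and the earlier bounds, where they apply, are smaller when $s_K$ is small compared with $\rho^2$. One may always report the minimum of the two certificates, each computed with $\beta/2$.\hfill$\square$
\end{remark}

\subsection{Optimality of the margin}
We now allow a certificate to be any function $\varepsilon^\circ$ of the multisample and of the game data $\mc X_i$, $J_i$, $A(\cdot)$, $b(\cdot)$. We call it \emph{valid} on a class of games if $\prob^K\{V(\Omega_K)>\varepsilon^\circ\}\leq\beta$ for every game in the class and every $\prob$.

Our constructions use the regular polygon $\mc U\subset\R^2$ with $L\geq3$ vertices $u_1,\dots,u_L$ on the unit circle, indexed modulo $L$. With $\gamma\coloneqq\cos(\pi/L)$, the halfplane $u_a^\top y\leq\gamma$ contains the origin and all the vertices except $u_a$.

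\smallskip
\begin{theorem}\label{th:lower}
For every $\alpha\in(0,1)$ there is $K_0$ with the following property. Let $K\geq K_0$, $n\geq3$, $\beta\leq10^{-3}$ and
\begin{equation}\label{eq:range}
\frac{n\ln K}K\leq\epsilon\leq\frac{K^{-\alpha}}{n\ln(1/\beta)}.
\end{equation}
Let $\varepsilon^\circ$ be valid on the games with $n$ variables and $m=1$ that satisfy Standing Assumption~\ref{sa}. Then there are such a game and a distribution for which, with probability at least $1/2$, $V(\Omega_K)\leq\epsilon$ and
\begin{equation}\label{eq:lower}
\varepsilon^\circ-V(\Omega_K)\geq\frac1{25}\sqrt{\frac{\alpha\,\epsilon\,n\ln K\,\ln(1/\beta)}K}.
\end{equation}
For $n=4$ and v-GNE, the same holds within the class of nested, monotone, quadratic games with polytopic local sets.\hfill$\square$
\end{theorem}
\begin{proof}
We use the classical method of comparing a reference law with a mixture through a second moment \cite[Ch.~2]{Tsy}. Here $o(1)$ denotes a term that vanishes as $K\to\infty$, at a rate depending only on $\alpha$. Set $\Lambda\coloneqq\ln(1/\beta)$, $g\coloneqq\lfloor(n-1)/2\rfloor\in[n/4,n/2)$, and
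$$
L\coloneqq\Big\lceil\frac{2K}{\alpha g\ln K}\Big\rceil,\quad\mu\coloneqq\frac{\epsilon L}5,\quad\nu\coloneqq\big\lfloor\sqrt{\mu\Lambda/2}\big\rfloor.
$$
By \eqref{eq:range}, $5\leq L\leq12K/(\alpha n\ln K)$ and $\mu\geq4/5$. Hence $\nu\geq1$ and $\nu\geq\frac12\sqrt{\mu\Lambda/2}$. With $\tau\coloneqq K/(gL)$, we also have
\begin{equation}\label{eq:small}
e^\tau\leq K^{\alpha/2},\qquad gt^2/L\leq K^{-\alpha}\ \text{ for }1\leq t\leq2\nu.
\end{equation}

\emph{Step 1: the games.} A \emph{word} $\omega\in[L]^g$ \emph{uses} the $g$ pairs $(i,\omega_i)$ and defines the point $z^\omega\coloneqq(u_{\omega_1},\dots,u_{\omega_g})$. Given a finite list $\mc C$ of words, let
$$\chi(z)\coloneqq\prod_{\omega\in\mc C}\frac{\|z-z^\omega\|^2}{4g}\in[0,1],\qquad z\in\mc U^g.$$
Agent $i\in[g]$ chooses $z_i\in\mc U$ at cost $y\|z_i\|^2$, and one more agent chooses $y\in[0,1]$ at cost $(y-\chi(z))^2$. If $n$ is even, we add a decoupled scalar agent with a unique optimum. The scenario $\delta=(i,a)\in[g]\times[L]$ imposes $u_a^\top z_i\leq\gamma$.

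The feasible set is a product, so GNE and v-GNE coincide. They are the feasible points with $y=\chi(z)$ and either $z=0$ or $y=0$. Call a word \emph{alive} if none of its pairs has been sampled. The equilibria are then $(0,\chi(0))$, which is never cut off, and the points $(z^\omega,0)$ with $\omega\in\mc C$ alive. Thus $V(\Omega_K)$ is the probability of the set of pairs used by the alive words of $\mc C$. We use no other property of the game.

\emph{Step 2: the reference law.} Under $\mathbb Q_0$, the list $\mc C$ consists of a Poisson number, with mean $\mu e^{K/L}$, of independent uniform words. The samples are uniform on $[g]\times[L]$ and independent of $\mc C$. Let $Y$ be the number of alive entries of $\mc C$, and let $V_0$ be the violation probability under the uniform distribution. Validity gives $\mathbb Q_0\{\varepsilon^\circ<V_0\}\leq\beta$.

Let $t\leq2\nu$ independent uniform words use $gt-R$ distinct pairs. Let $\pi_t$ be the probability that they are all alive, and $\pi_t'$ the probability that, in addition, $R=0$. When the $gt$ letters are exposed one by one, each repeats an earlier pair with conditional probability at most $t/L$. Therefore
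\begin{align*}
\pi_t&\leq e^{-tK/L}\,\E e^{\tau R}\leq e^{-tK/L}\exp(gt^2e^\tau/L),\\
\pi_t'&\geq(1-gt^2/L)(1-t/L)^K\\
&\geq(1-gt^2/L)\,e^{-tK/L}\exp(-\tau gt^2/L),
\end{align*}
where we used $\ln(1-x)\geq-x-x^2$ on $[0,1/2]$. By \eqref{eq:small}, both $\pi_t$ and $\pi_t'$ equal $(1+o(1))e^{-tK/L}$. Hence, uniformly for $1\leq t\leq2\nu$,
\begin{equation}\label{eq:fact}
\E_0(Y)_t=(\mu e^{K/L})^t\pi_t=(1+o(1))\mu^t.
\end{equation}

\emph{Step 3: the mixture.} Let $D$ range over the sets of $\nu$ entries of $\mc C$. Define $\mathbb Q_1(\mc C,\delta_K,D)\coloneqq\mathbb Q_0(\mc C,\delta_K)/\E_0\binom Y\nu$ if all entries in $D$ are alive, and zero otherwise. Under $\mathbb Q_1$ and given $(\mc C,D)$, the samples are independent with distribution $\prob_D$, uniform on the pairs not used by $D$. The marginal of $(\mc C,\delta_K)$ has density $(Y)_\nu/\E_0(Y)_\nu$ with respect to $\mathbb Q_0$. We have
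$$(Y)_\nu^2=\sum_{l=0}^\nu\binom\nu l^2l!\,(Y)_{2\nu-l},\qquad\binom\nu l^2l!\leq\frac{\nu^{2l}}{l!}.$$
By \eqref{eq:fact}, the second moment of this density is at most $(1+o(1))e^{\nu^2/\mu}\leq(1+o(1))\beta^{-1/2}$. Under $\mathbb Q_1$ we obtain three estimates:
\begin{itemize}
\item $\varepsilon^\circ<V_0$ has probability at most $(1+o(1))\beta^{1/4}$, by the Cauchy--Schwarz inequality;
\item $D$ uses fewer than $g\nu$ distinct pairs with probability $1-\pi_\nu'/\pi_\nu=o(1)$;
\item $Y-\nu>4\mu$ has probability at most $1/4+o(1)$, since $Y-\nu\geq0$ has mean $\E_0(Y)_{\nu+1}/\E_0(Y)_\nu=(1+o(1))\mu$.
\end{itemize}
As $\beta^{1/4}<0.18$, for large $K$ all three events are avoided with probability at least $1/2$. Fix $(\mc C,D)$ for which this holds conditionally, and take $\prob=\prob_D$.

When the three events are avoided, $V\coloneqq V(\Omega_K)$ satisfies
$$V\leq\frac{Y-\nu}{L-\nu}\leq\frac{5\mu}L=\epsilon,\qquad V_0=\frac\nu L+\Big(1-\frac\nu L\Big)V,$$
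since $\nu\leq L/5$ for large $K$. It follows that
$$\varepsilon^\circ-V\geq V_0-V\geq(1-\epsilon)\frac\nu L\geq\frac{1-\epsilon}2\sqrt{\frac{\epsilon\Lambda}{10L}}.$$
The upper bound on $L$, with $\epsilon=o(1)$ and $2\sqrt{120}<22$, gives \eqref{eq:lower}.

\emph{Step 4: monotone quadratic games.} For $n=4$ we have $g=1$, so words are letters. Consider two agents with a common polytopic local set $\mc Y$, $0\in\mc Y\subseteq\mc U$, and with the following costs and scenarios $a\in[L]$:
\begin{equation}\label{eq:game1}
J_i=\tfrac12\|x_i\|^2-x_{3-i}^\top x_i,\qquad u_a^\top(x_1+x_2)\leq2\gamma.
\end{equation}
Here $F$ is the gradient of the convex function $\frac12\|x_1-x_2\|^2$, and the origin is always feasible. The v-GNE are thus the feasible points with $x_1=x_2$, and the game is monotone and nested. Let $\mc Y$ be the convex hull of the origin and the $u_a$ with $a\in\mc C$. Then scenario $a$ cuts off a point of $\Omega_K$ exactly when $a$ is an alive word of $\mc C$. This is the property established in Step~1, so Steps~2 and~3 apply unchanged.
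\end{proof}

\smallskip
\begin{remark}
Let $m\leq K$ and $K^{-n}\leq\beta\leq\min\{10^{-3},1/\ln K\}$. With $h=d=n$ we have $\rho^2=O(n\ln K\ln(1/\beta))$. If $V(\Omega_K)\leq\epsilon$ and $\epsilon\geq n\ln K\ln(1/\beta)/K$, the margin in \eqref{eq:margin} is therefore $O(\sqrt{\epsilon n\ln K\ln(1/\beta)/K})$. For such $\epsilon$ in the range \eqref{eq:range}, this matches \eqref{eq:lower} up to a factor that depends only on $\alpha$. In particular, neither the dimension nor the factor $\ln K$ can be removed from $\rho^2$.\hfill$\square$
\end{remark}

\section{Computational aspects}
Consider the v-GNE of the games in \cite{FMG}, where $\mc X$ is a polytope and $F(\bs x)=M\bs x+q$ with $M+M^\top\succcurlyeq0$. We do not assume nestedness. Like \cite[Alg.~1]{FMG}, Algorithm~\ref{alg} relies on the polyhedral description of the solution set of a monotone affine variational inequality \cite[Th.~2.4.15]{FP}.

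\begin{algorithm}[t]
\caption{Number of critical samples}\label{alg}
\DontPrintSemicolon
\textbf{Initialization:} set $c\coloneqq0$\;
\textbf{Iteration $(k\in[K])$:}\;
(\texttt{S1}) Write $\mc X([K]\setminus\{k\})=\{\bs x\mid G\bs x\leq\eta\}$. If this set is empty, go to the next $k$. Otherwise compute one v-GNE $\bar{\bs x}$ on it\;
(\texttt{S2}) Maximize each entry of $A(\delta^{(k)})\bs x-b(\delta^{(k)})$ over the pairs $(\bs x,\lambda)$ such that
\begin{equation}\label{eq:lp}
\left\{\begin{aligned}
&G\bs x\leq\eta,\quad(M+M^\top)(\bs x-\bar{\bs x})=0,\\
&\lambda\geq0,\quad M\bs x+q+G^\top\lambda=0,\\
&\bar{\bs x}^\top M\bar{\bs x}+q^\top\bs x+\eta^\top\lambda\leq0
\end{aligned}\right.
\end{equation}
(\texttt{S3}) If some optimal value is positive, set $c\coloneqq c+1$\;
\end{algorithm}

\smallskip
\begin{proposition}
Algorithm~\ref{alg} returns $c_K$ after solving at most $K$ monotone affine variational inequalities and $K(m+1)$ linear programs.\hfill$\square$
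\end{proposition}
\begin{proof}
A v-GNE $\bar{\bs x}$ exists on any nonempty polytope. It suffices to show that the projection of \eqref{eq:lp} onto $\bs x$ is $\Theta([K]\setminus\{k\})$. By linear programming duality, a feasible $\bs x$ is a v-GNE if and only if some $\lambda\geq0$ satisfies $F(\bs x)+G^\top\lambda=0$ and $\bs x^\top F(\bs x)+\eta^\top\lambda\leq0$. Adding the variational inequalities of two solutions gives $(\bs x-\bar{\bs x})^\top M(\bs x-\bar{\bs x})\leq0$, so every v-GNE satisfies $(M+M^\top)(\bs x-\bar{\bs x})=0$. Under this equality, $\bs x^\top M\bs x=\bar{\bs x}^\top M\bar{\bs x}$, and the duality conditions become the last two lines of \eqref{eq:lp}.
\end{proof}

\smallskip
\begin{remark}
In contrast, finding a smallest support subsample contains the set covering problem: stack several rows of \eqref{eq:game1} in each scenario (cf.\ \cite[Ex.~2]{Cal}). For the set of all GNE, or without monotonicity, we do not claim that $c_K$ can be computed efficiently. Since $\overline\varepsilon$ is increasing, any sample whose status is undecided may be counted as critical in the upper certificate.\hfill$\square$
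\end{remark}

\section{Illustrative examples}
We consider two games with $N=2$ and $\mc X_1=\mc X_2=\mc U$. In both, a scenario is a label $a$ drawn uniformly from $[L]$. We fix $\beta<1/e$ and let $K\to\infty$, so that
$$\overline\varepsilon(0)=O(\ln K\,\ln\ln K/K).$$

\emph{A nested game.} Take the v-GNE of \eqref{eq:game1} with $\mc Y=\mc U$ and $L=\lfloor K/(4\ln K)\rfloor$. The probability that some label is drawn fewer than twice is at most $LK(1-1/L)^{K-1}$, which tends to zero. Outside this event, $c_K=0$ and $V(\Omega_K)=0$. However, $s_K=L$, because $(u_a,u_a)$ remains an equilibrium until label $a$ is included. Every certificate listed in Remark~\ref{rem:compare} is then at least $(1-o(1))/(4\ln K)$, while Theorem~\ref{th:main} returns $\overline\varepsilon(0)$.

\emph{A game whose samples create equilibria.} Let $J_i=\frac12\|x_i\|^2$, so that $F$ is the identity, and let scenario $a$ impose
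\begin{equation}\label{eq:game2}
u_a^\top(2x_i-x_{3-i})\leq1,\quad u_{a+1}^\top x_i\leq\gamma,\quad i=1,2.
\end{equation}
If $\mc L$ is the set of sampled labels, the set of all GNE is
\begin{equation}\label{eq:gne}
\{0\}\cup\{(u_a,u_a)\mid a\in\mc L,\ a-1\notin\mc L\}.
\end{equation}
Indeed, if $(x_1,x_2)$ is feasible, so are $(x_1,x_1)$ and $(x_2,x_2)$. When $x_1\neq x_2$, an agent with the largest norm therefore gains by moving to $(x_1+x_2)/2$. At a feasible $(y,y)$ with $y\notin\{0\}\cup\{u_a\}_{a\in\mc L}$, the first inequalities in \eqref{eq:game2} are strict, and either agent gains by shrinking its strategy. Finally, for $a\in\mc L$, the point $(u_a,u_a)$ is feasible if and only if $a-1\notin\mc L$. When one agent plays $u_a$, \eqref{eq:game2} forces $u_a^\top x_i=1$ for the other, who thus cannot deviate.

Take first $L=K^3$. With probability at least $1-3/(2K)$, no two sampled labels are equal or adjacent. By \eqref{eq:gne}, each sample then creates its own equilibrium, so that $s_K=K$, $c_K=0$ and $V(\Omega_K)=K^{-2}$. The bound \eqref{eq:old}, which extends to the set of all GNE by \cite[Th.~1]{CGR}, returns the vacuous value $1$. Theorem~\ref{th:main} again returns $\overline\varepsilon(0)$.

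Take instead $K=\lceil L\ln L\rceil$. With probability tending to $1/e$, exactly one label $a$ is missing \cite{ER}. Then $\Omega_K=\{0,(u_{a+1},u_{a+1})\}$ and $s_K=1$, while $V(\Omega_K)=1/L=(1+o(1))\ln K/K$. The bounds of \cite{CG,GC}, which are $O(1/K)$ when $s_K=1$, thus cannot be extended to the set of all GNE, even in a strongly monotone quadratic game.

\section{Conclusion and Outlook}
The size of a support subsample can overstate or understate the violation probability of a set of equilibria by an unbounded factor. The number of critical samples determines it up to an explicit margin, for all generalized equilibria and without monotonicity, and this margin is optimal up to a constant at polynomially small violation levels. It remains open whether the factor $\ln K$ is needed at constant violation levels. Smaller constants, and efficient ways to count critical samples for non-variational equilibria, also deserve further study.

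\end{document}
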